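# Learned Locally Linear Models without Controllability: A Sharp Accuracy Exponent for Nonlinear Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pfrommer, Simchowitz, Westenbroek, Matni and Tu showed that an $\epsilon$-stationary policy for an unknown nonlinear system can be computed by repeatedly fitting linear models. With horizon $T$ and constant measurement noise, their theorem uses $\tilde O(T^{21/2}\epsilon^{-10})$ rollouts. It assumes uniform controllability and a stable initial trajectory, and its constant is exponential in the controllability time. We give an algorithm that uses $\tilde O(T^{7/2}\epsilon^{-7})$ rollouts, needs neither assumption, and is polynomial in every problem parameter. Its cost, measured in rollouts divided by the sampling period, scales as $\epsilon^{-8}$. We prove that this exponent is optimal among bounds polynomial in the problem parameters, for methods that learn from state measurements with bounded feedback gains.

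## 1 Introduction

Methods in the style of iLQR alternate between improving a nominal input and computing feedback that stabilizes the resulting trajectory. Both steps depend on the dynamics only through their linearization, so one can hope to run them without a global model. Pfrommer et al. [1] made this precise with a polynomial sample complexity bound.

Their method recovers the linearized system matrices before computing gains. This is why it requires controllability and pays a factor exponential in the controllability time $t_{\rm ctrl}$. We ask whether that recovery is needed, and what the right dependence on the accuracy is.

**Contributions.** We keep the oracle and the optimality criteria of [1]. Below, $\sigma$ is the noise level, $\tau$ the sampling period and $M$ the number of rollouts. The middle column comes from solving the conditions of [1, Theorem 1] for accuracy $\epsilon\le1$. Logarithms and polynomial factors in the other parameters are omitted.

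| | [1, Theorem 1] | Theorem 1 below |
|---|---|---|
| Rollouts $M$ | $T^6\epsilon^{-6}+\sigma^2T^{21/2}\epsilon^{-10}$ | $T^{5/2}\epsilon^{-5}+\sigma^2T^{7/2}\epsilon^{-7}$ |
| Cost $M/\tau$, for fixed $T,\sigma$ | $\epsilon^{-11}$ | $\epsilon^{-8}$ |
| Uniform controllability | assumed | not needed |
| Stable initial trajectory | assumed | not needed |
| Factor $e^{O(L_ft_{\rm ctrl})}$ | present | absent |

Theorem 2 gives the lower bound $M/\tau=\Omega(\sigma^2\epsilon^{-8})$ for bounded-gain methods that learn from the noisy states. It holds even under the stronger assumptions of [1].

**Proof Techniques.** There are three main ingredients.

1. Bounded gains stabilize the whole state as soon as they imitate the optimal LQR gains on the optimal responses to *input* impulses. These responses can be computed from the Markov parameters, so no system matrix is ever estimated.
2. Measurement noise averages out along a trajectory in the gradient of the running cost. The terminal cost sees only one measurement, and we denoise its gradient by low-dimensional projections on dyadic time blocks.
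3. The hard instance hides a chain of $\epsilon^{-2}$ directions in low dimension. Each link is visible only through signals of size $\epsilon^3$.

### 1.1 Related Work

The closest work is [1], and we know of no later improvement of its theorem. We take from it the setting and the scheme of closed-loop descent followed by gain synthesis. Propositions A.3 and A.6 are versions of its Taylor, discretization and Jacobian-stationarity estimates, reproved here without $t_{\rm ctrl}$.

That input–output stability implies internal stability under stabilizability and detectability is classical [2]. Stabilization without identification appears in [3], LQR design from Markov parameters in [4], and optimization over closed-loop responses in [5]. Lemma C.1(b) is Datko's argument [6]. Our growing-horizon initialization is analogous to discount annealing [7]. The probes are simultaneous perturbations [8], and the denoising step uses the low-rank structure behind the Ho–Kalman method [9]. Exponential hardness results for learning to stabilize [10] do not conflict with ours: we have resets, no process noise, and constants that depend on a Riccati bound.

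The lower bound builds on the hidden chains of [11] and the smooth progress indicators of [12]. Fixed-dimensional stationarity with exact oracles is studied in [13, 14], the latter using recursively nested random paths. We use no result from these four papers.

## 2 Setting

The system is $\dot x=f(x,u)$, with $x\in\mathbb R^{d_x}$, $u\in\mathbb R^{d_u}$, a fixed initial state, and horizon $T\ge1$. As in [1], solutions exist on $[0,T]$ for all bounded inputs. The map $f$ is unknown. The costs are known, and the objective is
$$\mathcal J(u)=V(x(T))+\int_0^TQ(x(t),u(t),t)\,dt .$$

**Discretization and Feedback Policies.** Let $K=T/\tau$ be an integer, $t_k=(k-1)\tau$, and $I_k=[t_k,t_{k+1})$. A *policy* $\pi=(u_{1:K},G_{1:K})$ consists of inputs held constant on the intervals $I_k$, and gain matrices. Its nominal trajectory is $x^\pi$, with Jacobians $A(t)=\partial_xf$ and $B(t)=\partial_uf$.

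Let $\mathcal J^\pi(\bar u)$ be the cost of applying $\bar u(t)+G_k(x(t_k)-x^\pi(t_k))$ on $I_k$. We write $\nabla\mathcal J(\pi)$ for its $L^2$ gradient at the nominal input.

**Optimization Criteria.** A policy is *$\epsilon$-stationary* if $\|\nabla\mathcal J(\pi)\|_{L^2}\le\epsilon$. Let $\mathcal J^{\rm jac}(\bar u;u)$ be the cost of $\bar u$ under the dynamics linearized about $u$. The input $u$ is an *$\epsilon'$-Jacobian stationary point* ($\epsilon'$-JSP) if $\mathcal J(u)\le\inf_{\bar u}\mathcal J^{\rm jac}(\bar u;u)+\epsilon'$.

**Oracle Model.** A *law* $\lambda=(v_{1:K},G_{1:K})$ applies $u_k=v_k+G_kx_k$ on $I_k$, where $x_k=x(t_k)$. It has a trajectory $z=(x_{1:K+1},u_{1:K})$ and defines the policy $\pi(\lambda)=(u,G)$.

Given a law, the oracle returns the states with independent $\mathcal N(0,\sigma^2I)$ errors, together with the applied inputs. An algorithm is *state-observing* if it chooses its queries and its final law without using the returned inputs. Ours is state-observing: it reads the inputs once, at the end, to write down $\pi(\lambda)$.

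**Notation.** For a sequence of vectors, put
$$|w|_1=\sum_k\|w_k\|,\qquad |w|^2=\sum_k\|w_k\|^2,\qquad \|w\|_2^2=\tau|w|^2,\qquad \|w\|_\infty=\max_k\|w_k\|.$$
The inner product of sequences is the one inducing $\|\cdot\|_2$. Gains act by $(Gx)_k=G_kx_k$, and $\|G\|=\max_k\|G_k\|$. A kernel acts by $(\Psi w)_k=\tau\sum_j\Psi_{kj}w_j$. We use the Schur test
$$\|\Psi\|_{\rm op}^2\le\Big(\max_k\tau\sum_j\|\Psi_{kj}\|\Big)\Big(\max_j\tau\sum_k\|\Psi_{kj}\|\Big).$$

## 3 Algorithm

For a law, let $\Phi_{kj}=\partial x_k/\partial x_j$ be the closed-loop transition matrices and $\Psi_{kj}=\tau^{-1}\partial x_k/\partial v_j$ the Markov kernel. The algorithm descends on
$$J(\lambda)=V(x_{K+1})+\tau\sum_{k\le K}Q(x_k,u_k,t_k).$$
The gradient of $J$ in $v$ is
$$g_j=Q_{u,j}+\tau\sum_{j<k\le K}\Psi_{kj}^\top(Q_{x,k}+G_k^\top Q_{u,k})+\Psi_{K+1,j}^\top\nabla V(x_{K+1}).\tag{1}$$

The parameters are a batch size $N$, an iteration count $n_{\rm iter}$, a step size $\eta$, a clipping radius $c_g$, a memory length $H$ and a window $k_0$. Every subroutine call uses fresh rollouts.

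**Mean$(\lambda)$.** Average the observations from $N$ rollouts of $\lambda$.

**EstMarkov$(v,G)$.** For $i\le N$, draw $w^i$ with independent uniform $\pm\tau$ entries. Query $(v+w^i,G)$ and $(v-w^i,G)$, and let $D^i$ be half the difference of the observations. Return
$$\hat\Psi_{kj}=\frac1{N\tau^3}\sum_{i\le N}D_k^i(w_j^i)^\top .$$
Let $\check\Psi$ equal $\hat\Psi$ when $0<t_k-t_j\le H$, and zero otherwise.

**EstGrad$(\lambda)$.**

1. Compute $\hat x=\text{Mean}(\lambda)$ and two independent estimates $\hat\Psi,\hat\Psi'$. Put $h'_j=(\hat\Psi'_{K+1,j})^\top\nabla V(\hat x_{K+1})$.
2. For $i\ge0$, let $\mathcal B_i=\{j\in[K]:2^i\le K+1-j<2^{i+1}\}$ and $n_i=\min\{2^i,k_0\}$. For $j\in\mathcal B_i$, let $\hat Y_j$ be the average of $\hat\Psi_{kj}$ over the last $n_i$ indices $k\le K+1$.
3. On each $\mathcal B_i$, let $\hat h$ be the orthogonal projection of $h'$ onto $\{(\hat Y_j^\top\xi)_{j\in\mathcal B_i}:\xi\in\mathbb R^{d_x}\}$.
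4. Evaluate (1) at $(\hat x,v+G\hat x)$, with $\check\Psi$ in the sum and $\hat h_j$ as the last term. Project each resulting vector onto the ball of radius $c_g$, and return the result $\hat g$.

**EstGains$(\lambda,K')$.** Work with the first $K'$ steps only.

1. Obtain $\check\Psi$ from EstMarkov$(\lambda)$.
2. For each $j\le K'$ and each standard basis vector $a\in\mathbb R^{d_u}$, minimize $\|x\|_2^2+\|u\|_2^2$ over sequences $q$ supported on $k>j$, where
$$x=\check\Psi_{\cdot j}a+\check\Psi q,\qquad u=Gx+q.$$
Call the minimizing pair $(\check x^{ja},\check u^{ja})$.
3. Return a minimizer $G'$ of $\max_{j,a}\|\check u^{ja}-G'\check x^{ja}\|_2$ subject to $\|G'\|\le\bar L$, with $G'_k=0$ for $k>K'$.

Here $\bar L$ is the gain bound in Theorem 1. Both optimization problems are convex.

**Algorithm 1 (Trajectory Optimization).** The input is a sequence $u^{(0)}$.

1. Set $\hat x^{(0)}=\text{Mean}(u^{(0)},0)$ and $G=0$.
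2. For $K'=k_0,2k_0,\dots$, ending with $K'=K$, set $G\leftarrow\text{EstGains}((u^{(0)}-G\hat x^{(0)},G),K')$.
3. Set $\lambda^{(1)}=(u^{(0)}-G\hat x^{(0)},G)$.
4. For $n=1,\dots,n_{\rm iter}$, with $(v,G)=\lambda^{(n)}$:
   - compute $\hat g^{(n)}=\text{EstGrad}(\lambda^{(n)})$ and $G'=\text{EstGains}(\lambda^{(n)},K)$;
   - set $v^+=v-\eta\hat g^{(n)}$ and $\hat x^+=\text{Mean}(v^+,G)$;
   - set $\lambda^{(n+1)}=(v^++(G-G')\hat x^+,\,G')$.
5. Return $\pi(\lambda^{(n)})$ for the $n$ minimizing $\|\hat g^{(n)}\|_2$.

## 4 Algorithm Analysis

Fix $R>0$. An input, or its trajectory, is *feasible* if $\|x(t)\|,\|u(t)\|\le R/2$ for all $t$. As in [1], the guarantee is conditional on bounded iterates.

**Condition 1.** The input $u^{(0)}$ and the trajectories of $\lambda^{(1)},\dots,\lambda^{(n_{\rm iter})}$ are feasible.

**Assumption 1 (Dynamics regularity).** The map $f$ is $C^2$. For $\|x\|,\|u\|\le R$, we have $\|f\|\le\kappa_f$, $\|\partial_xf\|,\|\partial_uf\|\le L_f$ and $\|\nabla^2f\|\le M_f$.

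**Assumption 2 (Cost regularity).** The functions $V$ and $Q(\cdot,\cdot,t)-\frac\alpha2(\|x\|^2+\|u\|^2)$ are convex and $C^2$. For $\|x\|,\|u\|\le R$, the values, gradients and Hessians of $V$ and $Q$ are bounded by $\kappa_c$, $L_c$ and $M_c$, and $\nabla_{x,u}Q$ is $M_c$-Lipschitz in $t$.

The Lipschitz condition in $t$ is not listed in [1], but is used there to discretize the cost gradient.

**Assumption 3 (Stabilizability).** Along every feasible trajectory, for all $t$ and $\xi_0$,
$$\inf_w\Big\{\int_t^T(\|\xi\|^2+\|w\|^2)\,ds+\|\xi(T)\|^2:\ \dot\xi=A\xi+Bw,\ \xi(t)=\xi_0\Big\}\le\mu\|\xi_0\|^2 .$$

We take $L_f,\mu\ge1$. The notation $O_\star$ hides a polynomial in $d_x,d_u,1/R,\kappa_f,L_f,M_f,\kappa_c,L_c,M_c,\mu$, and $\tilde O_\star$ also hides logarithms. For $\Gamma\ge1$, gains are *$\Gamma$-stable* along a trajectory if $\|\Phi_{kj}\|\le\Gamma e^{-(t_k-t_j)/\Gamma}$ for all $j\le k$.

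**Theorem 1.** Let Assumptions 1–3 hold. There are $\bar L,\Gamma_0$, polynomial in $L_f$ and $\mu$ alone, constants $c_1,\dots,c_4=O_\star(1)$, and a choice of $\eta,c_g,H,k_0$ with the following property. Suppose that
$$\tau\le1/c_1,\qquad N\ge\iota\,(\tau^{-3}+\sigma^2\tau^{-5}),\qquad\text{where }\iota=\log(c_1K^3n_{\rm iter}/\delta).$$
Then Algorithm 1 makes at most $c_2N(T+n_{\rm iter})$ oracle calls. Outside an event of probability $\delta$, Condition 1 implies:

- **(a)** The gains of every $\lambda^{(n)}$ are bounded by $\bar L$ and are $4\Gamma_0$-stable.
- **(b)** The output is $\epsilon$-stationary, where $\epsilon^2=c_3T\big(1/n_{\rm iter}+\tau^2\log^2(1/\tau)\big)$.
- **(c)** Its nominal input is a $(c_4\epsilon^2/\alpha)$-JSP.

Choosing $n_{\rm iter}=O_\star(T/\epsilon^2)$ and $1/\tau=\tilde O_\star(\sqrt T/\epsilon)$ gives the following.

**Corollary 1.** For $\epsilon\in(0,1]$, conclusions (a)–(c) are attained with
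$$M=\tilde O_\star\big(T^{5/2}\epsilon^{-5}+\sigma^2T^{7/2}\epsilon^{-7}\big),\qquad M/\tau=\tilde O_\star\big(T^3\epsilon^{-6}+\sigma^2T^4\epsilon^{-8}\big).$$

The quantity $M/\tau$ is the cost measure in [1, Desideratum 1].

**Theorem 2.** Fix $\sigma,\gamma>0$. There is $c>0$ such that, for all sufficiently small $\epsilon$, there are costs and a distribution over dynamics with these properties.

- **(a)** Assumptions 1–3 hold with $T=\alpha=L_f=1$, $d_x=2$, $\mu=15$, and all other parameters at most $\epsilon^{-\gamma}$.
- **(b)** Consider any randomized state-observing algorithm whose gains are bounded by $\epsilon^{-c}$, and which fixes $\tau$ and $M\ge1$ with $M/\tau\le c\sigma^2\epsilon^{-8}$. With probability at least $1/2$, its output is not $\epsilon$-stationary and its nominal input is not an $\epsilon^2$-JSP.
- **(c)** The controllability and initial-stability assumptions of [1] hold, with $t_{\rm ctrl}=1/2$ and Gramian lower bound at least $\epsilon^\gamma$. Algorithm 1, started at zero, satisfies Condition 1 outside the failure event of Theorem 1.

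Since $\gamma$ is arbitrary, no state-observing method with gains bounded in terms of $L_f$ and $\mu$ achieves $M/\tau=O_\star(\epsilon^{-p})$ for any $p<8$.

### 4.1 Analysis Overview

Stable gains let us estimate the Markov kernel to operator-norm error $\tilde O_\star(\sqrt\tau)$, and the gradient to error $\tilde O_\star(\tau\sqrt T)$. From the first estimate, EstGains produces gains whose stability constant does not depend on that of the old gains. This closes an induction, first over the horizon and then over iterations. The second estimate permits descent with a step size independent of $T$.

Appendix A states these steps and deduces Theorem 1. Appendix B discusses scope, Appendices C–G prove the steps, and Appendix H proves Theorem 2.

## A Formal Analysis

In Appendices A–G, $C$ denotes an $O_\star(1)$ quantity and $C_\circ$ a polynomial in $L_f,\mu$ alone. Both may change between occurrences. We always assume $\tau\le1/C$ for a sufficiently large $C$. Statements about trajectories, kernels and gains also apply to any shortened horizon $K'\le K$.

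### A.1 Stability Constants

For $\|x\|,\|u\|\le3R/4$, the flow over one step stays in the ball of radius $R$. Write it as $x+\tau f_\tau(x,u)$. Grönwall's inequality, applied to the first and second variational equations, gives
$$\|\partial_xf_\tau\|,\|\partial_uf_\tau\|\le2L_f,\qquad\|\nabla f_\tau-\nabla f\|\le C\tau,\qquad\|\nabla^2f_\tau\|\le C.$$
Let $A_k,B_k$ be the Jacobians of $f_\tau$ along a trajectory. Then
$$\Phi_{k+1,j}=(I+\tau(A_k+B_kG_k))\Phi_{kj},\qquad\Psi_{kj}=\Phi_{k,j+1}B_j\quad(k>j),$$
and $\Psi_{kj}=0$ for $k\le j$.

Let $G^\star$ be the optimal LQR gains for $x_{k+1}=x_k+\tau(A_kx_k+B_ku_k)$ with cost $\|x\|_2^2+\|u\|_2^2$. Let $\Psi^\star$ be their Markov kernel.

**Proposition A.1.** Along a feasible trajectory, $G^\star$ is $C_\circ$-stable and $\|G^\star\|\le\bar L$, for some $\bar L=C_\circ$.

**Proposition A.2.** There is $\Gamma_0=C_\circ$ such that, along a feasible trajectory, any $G'$ with $\|G'\|\le\bar L$ and $\|(G'-G^\star)\Psi^\star\|_{\rm op}\le1/2$ is $\Gamma_0$-stable.

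Set $\Lambda=2L_f(1+\bar L)$ and $k_0=\lfloor1/(3\Lambda\tau)\rfloor$. For all gains bounded by $\bar L$,
$$\|\Phi_{kj}-I\|\le e^{1/3}-1\le1/2\qquad(0\le k-j\le k_0).\tag{2}$$

Call a law *regular* if $\|x\|_\infty,\|u\|_\infty\le3R/5$, $\|G\|\le\bar L$, and $G$ is $6\Gamma_0$-stable. Choose $H=C\log(1/\tau)\ge1$ so that every regular law satisfies
$$\|\Psi_{kj}\|\le\tau e^{-(t_k-t_j)/C}\qquad(t_k-t_j>H).\tag{3}$$

### A.2 Main Taylor Expansion Results

**Proposition A.3.** Let $(v,G)$ be regular with trajectory $z$, and let $\|w\|_\infty\le1/C$. Write $z(w),\Psi(w)$ for the trajectory and kernel of $(v+w,G)$.

- **(a)** $\|z(w)-z\|_\infty\le C\|w\|_\infty\le R/20$. Any gains bounded by $\bar L$ that are $\Gamma$-stable along $z$, with $\Gamma\le6\Gamma_0$, are $2\Gamma$-stable along $z(w)$.
- **(b)** $\|\Psi_{kj}(w)-\Psi_{kj}\|\le C\|w\|_\infty$.
- **(c)** $|J(v+w,G)-J(v,G)-\langle g,w\rangle|\le C\|w\|_2^2$, and $\|g\|_\infty\le c_g$ for some $c_g=O_\star(1)$.

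### A.3 Estimation Errors

**Proposition A.4.** Each call of a subroutine satisfies the relevant bound below, except with probability $CK^2e^{-\iota}$.

- **(a)** For any law, Mean has error $\|\hat x-x\|_\infty\le C\tau^{5/2}$.
- **(b)** For a regular law, $\max_{k,j}\|\hat\Psi_{kj}-\Psi_{kj}\|\le C\sqrt\tau$.
- **(c)** For a regular law, $\|\hat g-g\|_2\le CH\tau\sqrt T$.

### A.4 Stabilization and Discretization

**Proposition A.5.** Let $\Psi$ be the kernel of a regular law with gains $G$ and feasible trajectory $z$. Suppose that EstGains uses $G$ and an estimate with $\max_{k,j}\|\hat\Psi_{kj}-\Psi_{kj}\|\le C\sqrt\tau$. Then its output is $\Gamma_0$-stable along $z$.

**Proposition A.6.** Let $\lambda$ be regular with a feasible trajectory, and let $\pi=\pi(\lambda)$. Then $\|\nabla\mathcal J(\pi)\|_{L^2}\le\|g\|_2+C\tau\sqrt T$. If $\pi$ is $\epsilon$-stationary, its input is a $(C\epsilon^2/\alpha)$-JSP.

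### A.5 Concluding the Proof of Theorem 1

There are at most $C(T+n_{\rm iter})$ batches, each of at most $2N$ rollouts. Apply Proposition A.4 conditionally on the past of each call. By a union bound, all applicable estimates hold with probability $1-\delta$. We work on this event.

*Initialization.* Let $z^{(0)}$ be the trajectory of $u^{(0)}$. We show that each stage ends with gains that are $\Gamma_0$-stable along $z^{(0)}$ up to its horizon.

At the start of a stage, the horizon has grown by at most $k_0$ steps. By (2) and the induction hypothesis, the current gains are $3\Gamma_0$-stable on the new horizon. The law $(u^{(0)}-Gx^{(0)},G)$ has trajectory $z^{(0)}$. The queried law is its perturbation by $G(x^{(0)}-\hat x^{(0)})$, which has size at most $C\tau^{5/2}$.

By Proposition A.3, the queried law is regular on this horizon, and its kernel is within $C\tau^{5/2}$ of the kernel along $z^{(0)}$. Propositions A.4(b) and A.5 complete the induction. One more use of Proposition A.3 shows that $\lambda^{(1)}$ is $2\Gamma_0$-stable.

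*Part (a).* Suppose that $\lambda^{(n)}=(v,G)$ is $4\Gamma_0$-stable. It is feasible by Condition 1, so $G'$ is $\Gamma_0$-stable along its trajectory.

Choose $\eta=1/C$ small enough that Proposition A.3 applies to $w=-\eta\hat g^{(n)}$. This is possible because $\|\hat g^{(n)}\|_\infty\le c_g$. Then $G'$ is $2\Gamma_0$-stable along the trajectory $z^+$ of $(v^+,G)$.

The law $(v^++(G-G')x^+,G')$ also has trajectory $z^+$, so it is regular. The law $\lambda^{(n+1)}$ is its perturbation by $(G-G')(\hat x^+-x^+)$. Hence $\lambda^{(n+1)}$ is $4\Gamma_0$-stable, and
$$|J(\lambda^{(n+1)})-J(v^+,G)|\le CT\tau^{5/2}.$$

*Parts (b) and (c).* We have $\langle g,\hat g\rangle\ge\frac12\|\hat g\|_2^2-\frac12\|\hat g-g\|_2^2$. Decrease $\eta$ so that $C\eta\le1/4$ for the constant in Proposition A.3(c). With Proposition A.4(c), this gives
$$J(\lambda^{(n+1)})\le J(\lambda^{(n)})-\tfrac\eta4\|\hat g^{(n)}\|_2^2+CTH^2\tau^2 .$$
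Since $|J|\le(1+T)\kappa_c$ at every iterate, summing yields
$$\min_n\|\hat g^{(n)}\|_2^2\le CT(1/n_{\rm iter}+H^2\tau^2).$$
Propositions A.4(c) and A.6 finish the proof. ∎

## B Discussion and Extensions

**The restrictions in Theorem 2.** The oracle of [1] returns the applied inputs exactly. Adding a tiny gain to an open-loop input therefore reveals a state coordinate to arbitrary precision, bypassing the noise. A statistical lower bound has to exclude this use of the oracle. Very large gains can also amplify the state before it is measured, so we bound the gains. Algorithm 1 obeys both restrictions.

**What is not settled.** Theorem 2 determines the exponent of $\epsilon$ among bounds polynomial in the dimension. It does not determine the rate in each fixed dimension, or the optimal dependence on $T$. Theorem 1 keeps the bounded-iterate condition of [1] and does not treat process noise. Its gain and stability constants are unspecified polynomials, whereas [1] gives explicit ones.

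## C Jacobian Linearizations

**Lemma C.1.** Let $\Phi$ be generated by matrices $I+\tau X_k$, with $\tau\le1$.

- **(a)** If $\Phi$ is $\Gamma$-stable and $\|X_k'-X_k\|\le1/(6\Gamma^2)$, then the transition matrices generated by $I+\tau X'_k$ are $2\Gamma$-stable.
- **(b)** Suppose that $\|X_k\|\le L\le1/\tau$ and $\tau\sum_{k\ge j}\|\Phi_{kj}\xi\|^2\le\nu\|\xi\|^2$ for all $j,\xi$. Then $\Phi$ is $\mathrm{poly}(L,\nu)$-stable.

*Proof.* (a) Expanding the product in powers of $X'-X$ gives
$$\|\Phi'_{kj}\|\le\Gamma\big(e^{-\tau/\Gamma}+\tau/(6\Gamma)\big)^{k-j}\le\Gamma e^{-(t_k-t_j)/(2\Gamma)}.$$

(b) Put $x_k=\Phi_{kj}\xi$. Summing $\|x_{k+1}\|^2-\|x_k\|^2\le3\tau L\|x_k\|^2$ gives $\|\Phi_{kj}\|^2\le b:=1+3L\nu$. Thus $\|x_k\|^2\le b\|x_i\|^2$ for $j\le i\le k$. Summing over $i$ gives $(t_k-t_j)\|\Phi_{kj}\|^2\le b\nu$. So every stretch of length at least $4b\nu$ contracts by $1/2$. Split $[t_j,t_k]$ into stretches of $\lceil4b\nu/\tau\rceil$ steps and one remainder. ∎

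*Proof of Proposition A.1.* The Riccati solution $P(t)$ for Assumption 3 satisfies $0\preceq P\preceq\mu I$. The Riccati equation then gives $\|\dot P\|\le C_\circ$. Hence the optimal closed-loop matrix $A-BB^\top P$ is bounded by $C_\circ$ and varies by at most $C\tau$ on each $I_k$. Its one-step transition is $I+\tau X_k$, with
$$\|X_k-(A_k-B_kB(t_k)^\top P(t_k))\|\le C\tau .$$
Its solutions satisfy $\|\xi(t_k)\|\le2\|\xi(t)\|$ on $I_k$, so Lemma C.1(b) applies with $\nu=4\mu$. By Lemma C.1(a), the gains $-B(t_k)^\top P(t_k)$ are $C_\circ$-stable for the sampled system.

These gains have LQR cost at most $C_\circ\|\xi\|^2$ from any starting time and state $\xi$. The discrete Riccati matrices $P_k$ are therefore bounded by $C_\circ$, and so are the gains
$$G_k^\star=-(I+\tau B_k^\top P_{k+1}B_k)^{-1}B_k^\top P_{k+1}(I+\tau A_k).$$
Lemma C.1(b) gives their stability. ∎

*Proof of Proposition A.2.* Put $\Delta=G'-G^\star$. Let $x$ and $x^\star$ be the linearized free responses under $G'$ and $G^\star$ from state $\xi$ at step $j$, extended by zero to earlier steps. Then $x=x^\star+\Psi^\star\Delta x$. Multiplying by $\Delta$ gives $\|\Delta x\|_2\le2\|\Delta x^\star\|_2\le C_\circ\|\xi\|$. The Schur test gives $\|\Psi^\star\|_{\rm op}\le C_\circ$, so $\|x\|_2\le C_\circ\|\xi\|$. Apply Lemma C.1(b). ∎

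## D Taylor Expansions of the Dynamics

*Proof of Proposition A.3.* (a) Choose $b=1/C\le R/20$ so small that moving $z$ by $b$ changes $A_k+B_kG'_k$ by at most $1/(6(6\Gamma_0)^2)$, for all $\|G'\|\le\bar L$.

As long as $\|z(sw)-z\|_\infty\le b$, Lemma C.1(a) gives the stability claim along $z(sw)$. In particular, $\|\Psi_{kj}(sw)\|\le Ce^{-(t_k-t_j)/C}$. Since $\frac d{ds}x(sw)=\Psi(sw)w$, we get $\|\frac d{ds}z(sw)\|_\infty\le C\|w\|_\infty$. If $C\|w\|_\infty<b$, continuity extends these bounds to all $s\in[0,1]$.

(b) With $X_i=A_i+B_iG_i$, apply (a) to the identity
$$\Phi_{kj}(w)-\Phi_{kj}=\tau\sum_{j\le i<k}\Phi_{k,i+1}(w)(X_i(w)-X_i)\Phi_{ij},$$
and use $\|B_j(w)-B_j\|\le C\|w\|_\infty$.

(c) The bound on $g$ follows from (1). Put $\delta x=x(w)-x=\int_0^1\Psi(sw)w\,ds$. The Schur test and Cauchy–Schwarz give $\|\delta x\|_2+\|\delta x\|_\infty\le C\|w\|_2$. The remainder $e=\delta x-\Psi w$ satisfies
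$$e_k=\tau\sum_{j<k}\Phi_{k,j+1}\rho_j,\qquad\|\rho_j\|\le C(\|\delta x_j\|^2+\|w_j\|^2).$$
Thus $\tau|e|_1+\|e_{K+1}\|\le C\|w\|_2^2$. Expanding $Q$ and $V$ to first order, with input change $w+G\delta x$, proves the claim. ∎

## E Estimation Proofs

We use two standard facts [15, Chapter 2], where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

- A centered function of independent variables with bounded differences $d_i$ has $\psi_2$-norm $O((\sum d_i^2)^{1/2})$.
- Let $X,Y$ be sub-Gaussian, possibly dependent. With probability $1-2e^{-\iota}$, the mean of $N\ge\iota$ independent copies of $XY$ is within $O(\|X\|_{\psi_2}\|Y\|_{\psi_2}\sqrt{\iota/N})$ of its expectation.

**Lemma E.1.** For a regular law, $\|\mathbb E\hat\Psi_{kj}-\Psi_{kj}\|\le C\tau$. For fixed sequences $a,b$, with probability $1-2e^{-\iota}$,
$$\Big|\sum_{k,j}a_k^\top(\hat\Psi_{kj}-\mathbb E\hat\Psi_{kj})b_j\Big|\le C(\tau|a|_1+\sqrt\tau|a|)\,|b|.\tag{4}$$

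*Proof.* By symmetry, $\mathbb E\hat\Psi_{kj}=\tau^{-3}\mathbb E[x_k(w)w_j^\top]$. Let $w[s]$ be $w$ with coordinate $l$ of $w_j$ set to $s$. Column $l$ of this expectation is
$$\frac{\mathbb E[x_k(w[\tau])-x_k(w[-\tau])]}{2\tau^2}=\frac1{2\tau}\int_{-\tau}^{\tau}\mathbb E\,\Psi_{kj}(w[s])\mathbf e_l\,ds .$$
Proposition A.3(b) bounds the bias.

The function $a_k^\top(x_k(w)-x_k(-w))/2$ is odd, hence centered. Flipping a coordinate of $w_j$, $j<k$, changes it by at most $C\tau^2e^{-(t_k-t_j)/C}\|a_k\|$. Its $\psi_2$-norm is therefore at most $C\tau^{3/2}\|a_k\|$. Adding the independent measurement errors,
$$\Big\|\sum_ka_k^\top D_k\Big\|_{\psi_2}\le C(\tau^{3/2}|a|_1+\sigma|a|),\qquad\Big\|\sum_jb_j^\top w_j\Big\|_{\psi_2}\le C\tau|b|.$$
Apply the second fact and divide by $\tau^3$. The bounds $\sqrt{\iota/N}\le\tau^{3/2}$ and $\sigma\sqrt{\iota/N}\le\tau^{5/2}$ give (4). ∎

*Proof of Proposition A.4.* Part (a) is a Gaussian tail bound. Part (b) is Lemma E.1 for coordinate vectors.

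For (c), condition on $\hat x$. Replacing $x$ by $\hat x$ in the cost gradients changes each $g_j$ by at most $C\tau^{5/2}$. Clipping cannot increase the error, since $\|g\|_\infty\le c_g$. Two terms remain.

*Running cost.* Fix $j$. Take $a_k=\tau(Q_{x,k}+G_k^\top Q_{u,k})$, evaluated at the estimated trajectory, for $k\le K$ with $0<t_k-t_j\le H$, and $a_k=0$ otherwise. Then $|a|_1\le CH$ and $|a|\le C\sqrt{H\tau}$. By Lemma E.1 and (3), the sum in (1) is estimated to within $CH\tau$ for each $j$. This contributes $CH\tau\sqrt T$ in $\|\cdot\|_2$.

*Terminal cost.* Put $p=\nabla V(\hat x_{K+1})$ and $h_j=\Psi_{K+1,j}^\top p$. Fix a block $\mathcal B_i$, and let $k_1=K+2-n_i$. Every $j\in\mathcal B_i$ satisfies $j<k_1$.

Let $Y_j$ and $\bar\Phi$ be the averages of $\Psi_{kj}$ and $\Phi_{kk_1}$ over $k\ge k_1$. Then $Y_j=\bar\Phi\Psi_{k_1j}$. By (2), the matrix $W=\Phi_{K+1,k_1}\bar\Phi^{-1}$ has norm at most $3$, and
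$$h_j=Y_j^\top W^\top p\qquad(j\in\mathcal B_i).\tag{5}$$
Lemma E.1, with $|a|_1=1$ and $|a|=n_i^{-1/2}$, gives $\|\hat Y_j-Y_j\|^2\le C(\tau^2+\tau/n_i)$.

Now condition on $\hat\Psi$ as well, and let $\Pi$ be the projection used on this block. Decompose
$$\hat h-h=(\Pi-I)h+\Pi(\mathbb Eh'-h)+\Pi(h'-\mathbb Eh').$$
We bound the squared Euclidean norms of the three terms.

- By (5), $h$ is close to $(\hat Y_j^\top W^\top p)_j$, which lies in the range of $\Pi$. The first is therefore at most $C|\mathcal B_i|(\tau^2+\tau/n_i)$.
- The second is at most $C|\mathcal B_i|\tau^2$, by the bias bound.
- For the third, apply (4) to $\hat\Psi'$. Take $a$ equal to $p$ at index $K+1$ and zero elsewhere, and let $b$ run through an orthonormal basis of the range of $\Pi$. There are at most $d_x$ basis vectors, so the bound is $C\tau$.

Since $|\mathcal B_i|/n_i\le1+C\tau|\mathcal B_i|$, summing over the blocks and multiplying by $\tau$ gives
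$$\|\hat h-h\|_2^2\le C\tau^2(T+\log2K)\le CTH\tau^2 .$$
We used (4) at most $CK^2$ times. ∎

## F Gain Synthesis

*Proof of Proposition A.5.* Put $\beta=H\sqrt\tau$, which is at most $1/C$ when $\tau$ is small enough. By the hypothesis, (3) and the Schur test, the operator norm of $\check\Psi-\Psi$ and the $\|\cdot\|_2$-norms of its columns are at most $C\beta$.

Fix $j,a$. Let $\check\zeta(q)$ be the pair $(x,u)$ in step 2 of EstGains, and let $\zeta(q)$ be the same pair computed with $\Psi$. In both cases $q=u-Gx$. Hence
$$\|q\|_2\le(1+\bar L)\min\{\|\zeta(q)\|_2,\|\check\zeta(q)\|_2\},\qquad\|\check\zeta(q)-\zeta(q)\|_2\le C\beta(1+\|q\|_2).\tag{6}$$

As $q$ varies, $\zeta(q)$ runs through all trajectories of the linearized system that start from $x_{j+1}=B_ja$. The point of least norm in this affine space is the LQR trajectory
$$\zeta^\star=(\Psi^\star_{\cdot j}a,\ G^\star\Psi^\star_{\cdot j}a),\qquad\|\zeta^\star\|_2\le C.$$
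Let $\check q$ be the computed minimizer. By optimality and (6), $\|\check\zeta(\check q)\|_2\le\|\zeta^\star\|_2+C\beta$. Using (6) again, $\|\check q\|_2\le C$ and $\|\zeta(\check q)\|_2\le\|\zeta^\star\|_2+C\beta$. Pythagoras' theorem now gives $\|\zeta(\check q)-\zeta^\star\|_2^2\le C\beta$. Therefore
$$\|(\check x^{ja},\check u^{ja})-\zeta^\star\|_2\le C\sqrt\beta.\tag{7}$$

The gains $G^\star$ are admissible in step 3, and by (7) their objective value is at most $C\sqrt\beta$. The same is then true of $G'$. Using (7) once more, the kernel $E=(G'-G^\star)\Psi^\star$ satisfies
$$\tau\sum_k\|E_{kj}\|^2\le C\beta\qquad\text{for every }j.$$
Also $\|E_{kj}\|\le Ce^{-(t_k-t_j)/C}$, because both gain sequences are bounded and $G^\star$ is stable. So the row sums in the Schur test are at most $C$. By Hölder's inequality, the column sums satisfy
$$\tau\sum_k\|E_{kj}\|\le\Big(\tau\sum_k\|E_{kj}\|^2\Big)^{1/3}\Big(\tau\sum_k\|E_{kj}\|^{1/2}\Big)^{2/3}\le C\beta^{1/3}.$$
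Thus $\|E\|_{\rm op}\le C\beta^{1/6}\le1/2$, and Proposition A.2 applies. ∎

## G Optimization and Discretization Arguments

*Proof of Proposition A.6.* For a bounded signal $w$, let $\dot\xi=A\xi+B\,\delta u$ and $\xi(0)=0$, where $\delta u(t)=w(t)+G_k\xi(t_k)$ on $I_k$. By the chain rule,
$$\langle\nabla\mathcal J(\pi),w\rangle_{L^2}=\nabla V^\top\xi(T)+\int_0^T(Q_x^\top\xi+Q_u^\top\delta u)\,dt=\langle\nabla\mathcal J(u),\delta u\rangle_{L^2}.\tag{8}$$

Let $\bar w_k$ and $\omega_k$ be the averages of $w$ and $\|w\|$ over $I_k$. Variation of constants gives
$$\xi(t_{k+1})=(I+\tau(A_k+B_kG_k))\xi(t_k)+\tau B_k\bar w_k+O_\star(\tau^2\omega_k).$$
Put $e_k=\xi(t_k)-(\Psi\bar w)_k$. Stability yields
$$\tau|e|_1+\|e_{K+1}\|\le C\tau\|w\|_{L^1},\qquad\tau\sum_k\|\xi(t_k)\|\le C\|w\|_{L^1}.$$
On $I_k$, the cost gradients vary by at most $C\tau$, and $\|\xi(t)-\xi(t_k)\|\le C\tau(\|\xi(t_k)\|+\omega_k)$. Comparing (8) with (1), we obtain
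$$|\langle\nabla\mathcal J(\pi),w\rangle_{L^2}-\langle g,\bar w\rangle|\le C\tau\|w\|_{L^1}\le C\tau\sqrt T\|w\|_{L^2}.$$
Since $\|\bar w\|_2\le\|w\|_{L^2}$, the first claim follows.

For the second claim, every $\delta u$ arises from $w=\delta u-G_k\xi(t_k)$. For $t\in I_k$ we have $\|\xi(t_k)\|\le C(\|\xi(t)\|+\int_{I_k}\|\delta u\|)$. Hence $\|w\|_{L^2}^2\le C(\|\xi\|_{L^2}^2+\|\delta u\|_{L^2}^2)$. Convexity of $V$, strong convexity of $Q$ and (8) give
$$\mathcal J^{\rm jac}(u+\delta u;u)\ge\mathcal J(u)-\epsilon\|w\|_{L^2}+\frac\alpha C\|w\|_{L^2}^2\ge\mathcal J(u)-\frac{C\epsilon^2}\alpha .\qquad∎$$

## H Proof of the Lower Bound

Notation in this appendix is local. Fix an even integer $P>4/\gamma$, let $m$ be a large even integer, and put $r=m^{-P/2}$. Constants $C$ now depend only on $P$.

### H.1 A Long Chain in Low Dimension

**Blocks and hidden vectors.** Set $r_0=r$ and $r_\ell=m^{(\ell-1)/2}r$ for $1\le\ell\le P+1$, so that $r_{P+1}=1$. The variable $u$ consists of blocks in $\mathbb R^m$. There is one block at level $0$, and there are $m$ blocks at each level $\ell\in[P]$.

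Take the complete $m$-ary tree of height $P$, with leaves at height $0$, and write $\nu i$ for child $i$ of $\nu$. We draw the following independent uniform unit vectors in $\mathbb R^m$.

- Child $i$ of each node of height $\ell$ has a *key*, attached to block $i$ of level $\ell$.
- Each leaf has one *gate* for every $j\in[2/r]$, attached to the level-$0$ block.

Fix a smooth cutoff $\kappa$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\rho\ge1$ be a constant chosen below. The *feature* of a hidden vector $e$, attached to a level-$\ell$ block with value $r_\ell a$, is $\kappa(\|a\|/\rho)\langle e,a\rangle$. Its first two derivatives in $a$ are bounded independently of $\rho$ and $m$. We say that $u$ *hits* $e$ if this feature exceeds $1$.

**The functions.** Fix smooth nondecreasing functions $\psi,\phi,\theta$ with compactly supported derivatives, such that:

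- $\psi=0$ on $(-\infty,2]$ and $\psi=1$ on $[3,\infty)$;
- $\phi=0$ on $(-\infty,1]$ and $\phi'\ge1$ on $[2,3]$;
- $\theta'\ge3$ on $[-1,3]$.

Fix $j$. Let $v_\nu$ be the feature of the key of $\nu$. For a leaf, let $w_\nu$ be the feature of its gate $j$, and set
$$F_\nu=-D_0r^2\theta(w_\nu),\qquad\chi_\nu=\psi(w_\nu).$$
For every non-root node of height $\ell$, set $X_\nu=F_\nu-r_{\ell+1}^2\chi_\nu\theta(v_\nu)$. For a node of height $\ell\ge1$, define recursively
$$F_\nu=\sum_{i=1}^m\big[\omega_{\nu i}X_{\nu i}-D_\ell r_\ell^2\phi(v_{\nu i})\big],\qquad\chi_\nu=\frac2m\sum_{i>m/2}\psi(v_{\nu i}),$$
$$\omega_{\nu i}=(1-\psi(v_{\nu i}))\prod_{i'<i}\psi(v_{\nu i'}).$$
At the root, put $X_\nu=F_\nu=:F^j$. The constants $D_0,D_1,\dots,D_P$ are chosen in that order in Lemma H.2.

The weights $\omega$ select the first unfinished child. Once its subtree is finished, the term containing $\chi$ reveals its key.

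Finally, take a smooth partition of unity $(\zeta_j)_{j\in[2/r]}$ on $\mathbb R$, with first and second derivatives bounded by $C/r$ and $C/r^2$. We require that at most two terms are nonzero at any point, that $\zeta_j=1$ on the middle half of $[(j-1)r,jr]$, and that the support of $\zeta_j$ meets $[0,2]$ in an interval of length at most $2r$. Define
$$F(s,u)=\sum_j\zeta_j(s)F^j(u).$$

**Lemma H.1.** At height $\ell$, $|X_\nu|\le Cr_{\ell+1}^2$, with $C$ depending only on $D_0,\dots,D_\ell$. The gradient of $F^j$ in a level-$\ell$ block has norm at most $Cr_\ell$. Moreover, $|F|,\|\nabla F\|\le C$ and $\|\nabla^2F\|\le Cm$. The constants are independent of $\rho$, and the bounds persist if some of the quantities $\phi(\cdot),\psi(\cdot)$ are replaced by zero.

*Proof.* We prove three bounds by induction on height: the size bound, the block-gradient bound, and a bound $C$ on each block of the Hessian. They are immediate at leaves.

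The vector $(\omega_{\nu i})_i$ is multi-affine in the numbers $\psi(v_{\nu i})\in[0,1]$ and has $\ell_1$-norm at most $1$. So each of its first and second partial derivatives in the features has $\ell_1$-norm at most $C$. Each differentiation of a feature in a level-$\ell$ block costs a factor $C/r_\ell$. Since $|X_{\nu i}|\le Cr_\ell^2$, $mr_\ell^2=r_{\ell+1}^2$, and the scales are nondecreasing, the product rule proves the bounds for $F_\nu$. They pass to $X_\nu$ because
$$r_{\ell+1}^2\chi_\nu=2r_\ell^2\sum_{i>m/2}\psi(v_{\nu i}).\tag{9}$$

There are $Pm+1$ blocks, and $r^2+m\sum_{\ell=1}^Pr_\ell^2\le C$. Hence $|F^j|,\|\nabla F^j\|\le C$ and $\|\nabla^2F^j\|\le Cm$.

The index $j$ enters only through the terms $X_\nu$ at leaves, whose total weight is at most $1$. Therefore $|F^j-F^1|\le Cr^2$. The Landau inequality $\|\nabla h\|^2\le4\sup|h|\sup\|\nabla^2h\|$ gives $\|\nabla(F^j-F^1)\|\le C\sqrt m\,r$. Writing $F=F^1+\sum_j\zeta_j(F^j-F^1)$ now bounds the derivatives involving $s$. ∎

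**Lemma H.2.** The constants $D_\ell$ and $\rho$ can be chosen so that, for every $j$, the inequality $\|u+\nabla F^j(u)\|<r$ implies that $u$ hits the key of the last child of the root.

*Proof.* By Lemma H.1, each level-$\ell$ block of such a $u$ has norm at most $Cr_\ell$. Choose $\rho$ larger than this constant, after fixing the $D_\ell$. All features are then linear near $u$.

Call a node $\nu$ of height $\ell$ *active* if, when the blocks above level $\ell$ are frozen at their values in $u$, the function $F^j-X_\nu$ is constant. The root is active. We show by induction on height that an active leaf has $w_\nu>3$, and that an active internal node has $v_{\nu i}>3$ for all $i$. In both cases $\chi_\nu=1$.

At an active leaf, the derivative of $\frac12\|u\|^2+F^j$ along the gate is
$$r\,[\,w_\nu-D_0\theta'(w_\nu)-\psi'(w_\nu)\theta(v_\nu)\,].$$
For large $D_0$, this is at most $-r$ whenever $w_\nu\le3$. Hence $w_\nu>3$.

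Now let $\nu$ be active of height $\ell\ge1$. Suppose that some $v_{\nu i}\in[2,3]$. By (9) and the bounds on the weights, the derivative along the key of $\nu i$ is at most $r_\ell(C'-D_\ell)$, where $C'$ depends only on $D_0,\dots,D_{\ell-1}$. Taking $D_\ell\ge C'+1$ gives a contradiction.

So no $v_{\nu i}$ lies in $[2,3]$. Suppose that some $v_{\nu i}<2$, and take the first such $i$. Then $\omega_{\nu i}=1$ and the other weights vanish, throughout a neighborhood of $u$. The child $\nu i$ is active, so $\chi_{\nu i}=1$ by induction. The derivative along its key is
$$r_\ell\,[\,v_{\nu i}-\theta'(v_{\nu i})-D_\ell\phi'(v_{\nu i})\,]\le-r_\ell ,$$
again a contradiction. The statement at the root proves the lemma. ∎

### H.2 The Control Problems

The state is $x=(s,y)$, with $x(0)=0$, and the full input is $\mathbf u=(u,u_s,u_y)$. Set
$$\dot s=1+\frac{\tanh u_s}m,\qquad\dot y=\frac{F(s,u)-y^2/2+\tanh u_y}m,$$
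$$Q=\tfrac12(\|x\|^2+\|\mathbf u\|^2),\qquad V=m(y+R),$$
where $R$ is a large constant. For large $m$, every trajectory has $|y|\le1$ and $1/2\le\dot s\le2$. On $|y|\le1$, the dynamics are globally $(C/m)$-Lipschitz.

**Parts (a) and (c).** By Lemma H.1, Assumptions 1 and 2 hold with $L_f=\alpha=1$ and all parameters at most $Cm^2$. The zero control witnesses Assumption 3 with $\mu=15\ge2e^2$, which is also the initial-stability assumption of [1]. Along feasible trajectories, $BB^\top\succeq m^{-2}\cosh^{-4}(R)\,I$. So the controllability Gramian on any interval of length $1/2$ is at least $I/(Cm^2)$. We will take $r$ of order $\epsilon$, so that $Cm^2\le\epsilon^{-\gamma}$.

We check Condition 1 by induction, on the good event of Section A.5. The input of $\lambda^{(1)}$ has norm at most $1$. For gains bounded by $\bar L$, every Markov kernel of this system has entries at most $C/m$. At a feasible iterate, (1) then gives $\|g-\mathbf u\|_\infty\le C$, with $C$ independent of $R$ once $m\ge R$.

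For $c_1$ large enough, $\|\hat g-g\|_\infty\le\tau^{-1/2}\|\hat g-g\|_2\le1$. The next input differs from $\mathbf u-\eta\hat g$ by at most $C\eta\|\hat g\|_\infty/m+O_\star(\tau^{5/2})\le C\eta$. Thus
$$\|\mathbf u^{(n+1)}\|_\infty\le(1-\eta)\|\mathbf u^{(n)}\|_\infty+C\eta .$$
Since $\|x\|\le3$ always, all iterates are feasible if $R$ is a large enough constant.

**Reduction to hitting.** Integrating $\dot y$ gives
$$\mathcal J=mR+\int_0^1\Big[\tfrac12\|u\|^2+F(s,u)+\tfrac12(s^2+u_s^2+u_y^2)+\tanh u_y\Big]dt .$$
The $u$-component of the open-loop gradient is $u(t)+\nabla_uF(s(t),u(t))$. For a set of times of measure at least $1/8$, some $\zeta_j(s(t))$ equals $1$. By Lemma H.2, an input that never hits the key of the root's last child has $\|\nabla\mathcal J(\mathbf u)\|_{L^2}\ge r/3$.

The linearized response to $\delta\mathbf u$ satisfies $\sup_t\|\xi(t)\|\le(C/m)\|\delta\mathbf u\|_{L^2}$. For gains bounded by $m$, identity (8) therefore gives $\|\nabla\mathcal J(\mathbf u)\|_{L^2}\le C\|\nabla\mathcal J(\pi)\|_{L^2}$. Also,
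$$\mathcal J^{\rm jac}(\mathbf u+\delta\mathbf u;\mathbf u)\le\mathcal J(\mathbf u)+\langle\nabla\mathcal J(\mathbf u),\delta\mathbf u\rangle_{L^2}+C\|\delta\mathbf u\|_{L^2}^2 .$$
So either criterion in Theorem 2(b) forces $\|\nabla\mathcal J(\mathbf u)\|_{L^2}\le C\epsilon$.

Choose the largest even $m$ with $r/3>C\epsilon$. Then $r$ is of order $\epsilon$, and $m\ge\epsilon^{-c}$ for $c<2/P$ and small $\epsilon$. A successful output must hit the key of the root's last child.

### H.3 Each Link Costs Order $\sigma^2r^{-6}$ Observations

Order the hidden vectors by a left-to-right traversal. A leaf's gates come just before its key, and each node's key comes just after all vectors of its descendants. Let $\nu_1,\dots,\nu_n$, with $n=(m/2)^P=2^{-P}r^{-2}$, be the leaves in $[m/2]^P$, in order. Let $U_i$ consist of the gates of $\nu_i$ and all later vectors.

Define $F^{[i]}$ by replacing $\phi$ and $\psi$ with zero at every feature of a vector in $U_i$. It has four properties.

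1. **Agreement.** $F^{[i]}=F$ at inputs that hit nothing in $U_i$.
2. **Independence from later vectors.** $F^{[i]}$ does not depend on vectors after the gates of $\nu_i$. Such a vector could enter only through $\theta$. If it is the key of $\nu_i$ or of an ancestor, its coefficient $\chi$ has been set to zero, because the path to $\nu_i$ uses only first-half children. Otherwise its path branches to the right of the path to $\nu_i$, and the weight at that branch has been set to zero.
3. **Small effect of one gate.** Gate $j$ of $\nu_i$ enters $F^{[i]}$ through a single term, of size at most $Cr^2\zeta_j(s)$. Let $F^{[i],j}$ be $F^{[i]}$ without that term.
4. **No early effect.** For $i\ge2$, that term vanishes at inputs that hit nothing in $U_{i-1}$. Indeed, its weight contains a factor $\psi(v_\nu)$, where $\nu$ is $\nu_{i-1}$ or one of its ancestors.

Fix an algorithm as in Theorem 2(b). Here $K=1/\tau$, and $(M+1)K\le\mathrm{poly}(m)$. Regard the output law as query $M+1$. Let $S_i$ be the first query whose applied inputs hit $U_i$, with $S_i=\infty$ if there is none. Put $S_0=1$. These indices are nondecreasing.

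Run the same law, with gains at most $m$, on the systems defined by $F^{[i]}$ and $F^{[i],j}$. The vector fields differ by at most $Cr^2$, and only during a time interval of length at most $4r$. The closed-loop Lipschitz constant is at most $(C/m)(1+m)$. By Grönwall's inequality,
$$\text{the states differ by at most }C_1r^3,\quad\text{and the inputs by at most }C_1mr^3\le r/2.\tag{10}$$
Set $q=\lfloor\sigma^2/(C_1^2r^6K)\rfloor$.

**Lemma H.3.** For each $i\le n$, $\Pr[S_i\le\min\{S_{i-1}+q,M+1\}]\le\mathrm{poly}(m)\,e^{-m/C}$.

*Proof.* Couple all runs using the same noise and the same internal randomness. By property 1, the runs on $F$ and $F^{[i]}$ agree up to the first hit on $U_i$. We may therefore work with $F^{[i]}$.

We use the spherical cap bound $\Pr[\langle e,a\rangle>t\|a\|]\le e^{-mt^2/2}$. By property 2, the vectors after the gates of $\nu_i$ are independent of the run. The probability that any of them is hit is at most $\mathrm{poly}(m)e^{-m/C}$.

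It remains to treat one gate $b$, say gate $j$ of $\nu_i$. Call a law *close to $b$* if, on the system $F^{[i],j}$, it produces a level-$0$ block $ra$ with $\|a\|\le2\rho+1$ and $\langle b,a\rangle>1/2$. By (10), a law that hits $b$ on $F^{[i]}$ is close to $b$. Let $\mathcal E$ be the event that some query of index at most $\min\{S_{i-1}+q,M+1\}$ is close to $b$.

Condition on all hidden vectors and on the internal randomness. Let $\mathbb P_1$ and $\mathbb P_0$ be the distributions of the observations under $F^{[i]}$ and $F^{[i],j}$. By property 4, whether a law hits $U_{i-1}$ is the same for both systems, and it is determined before the observations from that law are drawn. Queries before $S_{i-1}$ have identical observation means.

The event $\mathcal E$ is determined by the observations from queries before $S_{i-1}+q$. At most $qK$ of these observations have different means, and each shift is at most $C_1r^3$. The stopped Gaussian likelihood ratio $Z$ thus satisfies
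$$\mathbb E_0Z^2\le\exp(qKC_1^2r^6/\sigma^2)\le e.$$
By Cauchy–Schwarz, $\mathbb P_1(\mathcal E)\le\sqrt{e\,\mathbb P_0(\mathcal E)}$.

The entire run on $F^{[i],j}$ is independent of $b$. By the cap bound, the average of $\mathbb P_0(\mathcal E)$ over $b$ is at most $(M+1)Ke^{-m/C}$. Jensen's inequality and a union bound over the $2/r$ gates finish the proof. ∎

*Proof of Theorem 2(b).* For large $m$, with probability at least $1/2$, none of the $n$ events in Lemma H.3 occurs. Suppose that in this case the output is successful. It then hits the key of the root's last child, which belongs to $U_n$. So $S_n\le M+1$, and $S_i\ge S_{i-1}+q+1$ for every $i\le n$. It follows that
$$\frac M\tau=MK\ge n(q+1)K\ge\frac{\sigma^2}{2^PC_1^2\,r^8}\ge\frac{\sigma^2}{C\epsilon^8}.$$
For $c<1/C$, this contradicts the budget. ∎
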